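\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Llim}{L_{\mathrm{lim}}}
\newcommand{\wlim}{\widehat w_{\mathrm{lim}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Noise Injection During Training with\\ Any Number of Injections and Subquadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
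\maketitle

\begin{abstract}
We study a random feature model of width $k$, trained by ridge regression on $\ell$ noisy copies of each of $n$ Gaussian inputs in $\R^p$. Dhifallah and Lu derived its training and generalization errors from a correlated Gaussian equivalence conjecture, for fixed $\ell$ and for $n$ and $k$ proportional to $p$. We prove their predictions without the conjecture and extend them to a much larger range. The number of injections is arbitrary, the sample size has no upper limit, and the width only needs to be $o(p^2)$. This condition on the width cannot be relaxed to $O(p^2)$. We also determine how many injections are needed for noise to act as a weighted ridge penalty. The relative gap between the two optimal costs has order $k/(k+n\ell)$, so it vanishes exactly when $k=o(n\ell)$. Finally, when $\ell$ and $k/n$ both diverge, the training error vanishes while the learned function converges to a constant. The proof is a martingale interpolation that inserts all noisy copies of one input at each step.
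\end{abstract}

\section{Introduction}
Adding noise to the training inputs is a classical way to regularize a learning algorithm \cite{bishop}. Dhifallah and Lu \cite{DL} gave exact high-dimensional predictions for its effect on the random feature model \cite{RR}. Their analysis rests on a conjecture, and it keeps the number of noisy copies fixed as the dimension grows. In this paper we remove both restrictions, and we allow models that are far wider than the number of samples.

We use the model of \cite{DL}. The training data are $n$ pairs $(y_i,a_i)$, with $a_i\in\R^p$ and
\[
y_i=\varphi(\xi^\top a_i).
\]
Here $\xi$ is an unknown unit vector and $\varphi$ is a possibly random scalar function. The learner fits a function $a\mapsto w^\top\sigma(F^\top a)$. The \emph{feature matrix} $F=[f_1,\dots,f_k]\in\R^{p\times k}$ is not trained, and the \emph{activation function} $\sigma$ acts entrywise.

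\subsection{Learning Formulation}
Each input is perturbed by $\ell$ independent noise vectors $z_{ij}$ with amplitude $\Delta>0$. This gives the feature vectors $x_{ij}=\sigma(F^\top[a_i+\Delta z_{ij}])$. The \emph{noisy formulation} selects the minimizer $\wh w$ of
\begin{equation}\label{noisy}
L(w)=\frac1{n\ell}\sum_{i=1}^n\sum_{j=1}^{\ell}(y_i-w^\top x_{ij})^2+\lambda\norm{w}^2 ,
\end{equation}
where $\lambda>0$. This is twice the cost used in \cite{DL}. We allow $\ell=\infty$. In that case the average over $j$ is replaced by the expectation over the noise, and the cost is also written $L_\infty$.

\subsection{Performance Measure}
The \emph{training error} and the \emph{generalization error} are
\[
\mathcal E_{\rm train}=\frac12\big(L(\wh w)-\lambda\norm{\wh w}^2\big),\qquad
\mathcal E_{\rm test}=\frac1{4^\upsilon}\,\E\Big[\big(y_{\rm new}-\wh\varphi(\wh w^\top\sigma(F^\top a_{\rm new}))\big)^2\Big].
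\]
The expectation is over a fresh, unperturbed pair $(y_{\rm new},a_{\rm new})$. The output function $\wh\varphi$ is fixed, with $\upsilon=0$ for regression and $\upsilon=1$ for classification. We call $\wh w^\top\sigma(F^\top a_{\rm new})$ the \emph{score}.

\subsection{Contributions}
Our results hold when $n$ and $k$ are at least of order $p$ and $k=o(p^2)$.
\begin{itemize}
\item[(C.1)] Theorem \ref{main} characterizes the optimal cost, the trained weights and both errors, with no conjecture and for every sequence $\ell=\ell(p)\in\{1,2,\dots,\infty\}$. For fixed $\ell$ and proportional dimensions, it gives the predictions of \cite[Theorem 1]{DL}. If $k=O(n)$, the activation needs no smoothness and may be, for example, the sign function. If the activation is Lipschitz, $k/n$ may diverge. The optimal cost then tends to zero, and we determine it with vanishing \emph{relative} error.

\item[(C.2)] Theorem \ref{reg} compares noise injection with the weighted ridge formulation of \cite{DL}. In \cite[Theorem 2]{DL}, the two agree, under the conjecture, if $p\to\infty$ first and $\ell\to\infty$ afterwards. We show that the ratio of their optimal costs tends to one if and only if $k=o(n\ell)$. In that case the two learned functions also agree asymptotically.

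\item[(C.3)] We describe what happens at large width. If $\ell$ and $k/n$ both diverge, the model fits the noisy data but learns only a constant (Corollary \ref{collapse}). Moreover, the formula for the optimal cost can fail at $k=\lfloor bp^2\rfloor$, however small $b>0$ is (Theorem \ref{sharp}).
\end{itemize}

\subsection{Related Work}
Without noise injection, random feature ridge regression was solved in the proportional regime in \cite{MM}, and Gaussian equivalence was proved in \cite{HL,MS}. Polynomial scalings are treated in \cite{MMM,HLM}. Dimension-free formulas with relative error bounds are obtained in \cite{CM,MiS,DLM}. All these results concern independent samples.

Noisy copies of one input are strongly dependent. The work in \cite{HOA} develops Lindeberg universality for augmented data and shows that augmentation can shift the double descent peak. The work in \cite{MHA} proves universality and a Gaussian min-max theorem for logistic regression with dependent data. It takes proportional dimensions and blocks of fixed size, constrains the weights to be delocalized, and assumes a pointwise Gaussian approximation.

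The closest result, besides \cite{DL}, is that of Morisset, Durmus and Hardy \cite{MDH}. They give a deterministic equivalent of the squared test error for general augmentation schemes, with explicit rates. Their loss is averaged exactly over the augmentation, which corresponds to $\ell=\infty$. They require $k=O(n)$, a feature map with bounded Lipschitz constant, and a conditional feature covariance with bounded total variance. We treat only Gaussian noise and give no rates. On the other hand, we cover every $\ell$, unbounded $k/p$ and $k/n$, classification errors and, for $k=O(n)$, discontinuous activations.

Our proof uses several known ideas. Exchanging a population term for samples along an approximate martingale is the method of Cheng and Montanari \cite{CM}, who add one independent vector at a time. We add a dependent block of unbounded size, which requires two coupled parameters and estimates that are uniform in $\ell$. Reading off properties of the minimizer from perturbed costs is standard, see \cite{HL}. Our lower bounds on empirical quadratic forms are in the spirit of \cite{KM}.

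\subsection{Organization}
Section \ref{sec:idea} explains the idea of the proof. Section \ref{sec:ass} lists the assumptions, and Section \ref{sec:main} states the main results. Section \ref{sec:wide} discusses very wide models. The proofs are in Section \ref{sec:proof}, followed by the conclusion in Section \ref{sec:con}. Four lemmas are proved in the appendix, Section \ref{sec:app}.

\section{Block Interpolation with an Intuitive Explanation}\label{sec:idea}
This section is informal and is not used in the proofs. Call the $\ell$ copies of one input a \emph{block}. The loss of a block is the squared mean of its $\ell$ residuals plus their empirical variance. Let $\beta_1(w)$ and $\beta_2(w)$ be the expectations of these two parts.

When a new block is added, the minimizer adapts to it. The optimal cost therefore increases by less than $(\beta_1+\beta_2)/n$. The reduction is governed by an $\ell\times\ell$ Gram matrix. By symmetry, the mean of this matrix has one eigenvalue on the constant vectors and another on their orthogonal complement. If the matrix concentrates, the cost increases on average by $(\theta_1\beta_1+\theta_2\beta_2)/n$, for two factors $\theta_1,\theta_2\le1$.

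We can then start from the deterministic cost $\theta_1\beta_1+\theta_2\beta_2+\lambda\norm w^2$ and exchange its first two terms for real blocks, one $n$th at a time. The optimal value should stay nearly constant. The Gram matrix turns out to concentrate as soon as $k=o(np)$, whatever $\ell$ is. This is why we need no condition on $\ell$.

\section{Technical Assumptions}\label{sec:ass}
Let $s,v_1,v_2$ be independent standard Gaussian variables, and let $\zeta_j=s+\Delta v_j$. As in \cite{DL}, define
\begin{align*}
&\mu_0=\E\sigma(\zeta_1),\qquad \wt\mu_1=\E[s\sigma(\zeta_1)],\qquad \wh\mu_1=\E[v_1\sigma(\zeta_1)]=\Delta\wt\mu_1,\\
&\mu_2^2=\E[\sigma(\zeta_1)\sigma(\zeta_2)]-\mu_0^2-\wt\mu_1^2,\qquad
\mu_3^2=\E[\sigma(\zeta_1)^2]-\E[\sigma(\zeta_1)\sigma(\zeta_2)]-\wh\mu_1^2,\\
&\mu_{0s}=\E\sigma(s),\qquad\mu_{1s}=\E[s\sigma(s)],\qquad\mu_{2s}^2=\E[\sigma(s)^2]-\mu_{0s}^2-\mu_{1s}^2,\\
&\gamma_1=\E[\varphi(s)^2],\qquad\gamma_2=\E[s\varphi(s)],\qquad\gamma_3=\E\varphi(s).
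\end{align*}
All limits are as $p\to\infty$. The letters $c$ and $C$ denote positive constants independent of $p,n,k,\ell$, and $\asymp$ denotes equality up to such constants. For matrices, $\norm\cdot$ is the operator norm and $\circ$ is the entrywise product.

\begin{assumption}[Gaussian Vectors]\label{a1}
The vectors $a_i$ and $z_{ij}$ are independent and standard Gaussian. The vector $\xi$ is uniform on the unit sphere and independent of all other variables.
\end{assumption}
If the law of $F$ is invariant under rotations of $\R^p$, a fixed $\xi$ gives the same problem.

\begin{assumption}[Asymptotic Limit]\label{a2}
The parameters $\lambda,\Delta>0$ are fixed. We have $n,k\ge cp$ and $k=o(p^2)$. The sequence $\ell(p)\in\{1,2,\dots,\infty\}$ is arbitrary.
\end{assumption}

\begin{assumption}[Generative Model]\label{a3}
Any randomness in $\varphi$ is drawn independently for each sample. We have $\gamma_1<\infty$ and $\gamma_2\ne0$. The function $\wh\varphi$ is continuous almost everywhere, and $\abs{\wh\varphi(t)}\le C(1+\abs t)$. If $\min(\ell,k/n)$ is unbounded, $\wh\varphi$ is continuous.
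\end{assumption}
The conditions on $\wh\varphi$ are used only for $\mathcal E_{\rm test}$. The last one is there because the variance of the score can vanish, see Corollary \ref{collapse}.

\begin{assumption}[Activation Function]\label{a4}
We have $\E[\sigma(\zeta_1)^2]<\infty$ and $\wt\mu_1\mu_{1s}\neq0$, and $\sigma$ is not almost everywhere affine. Either $\mu_0\ne0$ or $\sigma$ is odd. If $k/n$ is unbounded, $\sigma$ is Lipschitz.
\end{assumption}
This covers ReLU, SoftPlus, sigmoid, tanh and erf in the whole range. It covers the sign and step functions when $k=O(n)$.

\begin{assumption}[Feature Matrix]\label{a5}
The matrices $F$ are deterministic and have unit columns. With $M=F^\top F$, the following conditions hold.
\begin{itemize}
\item[\bf(a)] $\norm M\le Ck/p$.
\item[\bf(b)] $\norm{M^{\circ2}-I-\one\one^\top/p}\to0$ and $\sup_{d\ge3}\norm{M^{\circ d}-I}\to0$.
\item[\bf(c)] $\norm{F\diag(w)F^\top}\to0$ for every sequence $w$ with $\norm w\le1$ and $\norm w_\infty\to0$.
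\end{itemize}
\end{assumption}
When $k=O(p)$, condition (c) follows from (a). The next lemma shows that our results apply, by conditioning, to the standard random choice of $F$.

\begin{lemma}[Spherical Features]\label{sphere}
Let the columns of $F$ be independent and uniform on the unit sphere, with $cp\le k=o(p^2)$. There are events of probability tending to one on which Assumption \ref{a5} holds uniformly.
\end{lemma}
The proof is given in Appendix \ref{pf:sphere}.

\section{Precise Analysis of the Noisy Formulation}\label{sec:main}
\subsection{Precise Asymptotic Analysis}
We first define the deterministic quantities in our predictions. With the convention $1/\infty=0$, let
\begin{gather*}
S=\wt\mu_1^2M+\mu_2^2I,\qquad R=\wh\mu_1^2M+\mu_3^2I,\\
A_1=S+\frac R\ell,\qquad A_2=\Big(1-\frac1\ell\Big)R,\qquad N_1=\frac{A_1}n,\qquad N_2=\frac R{n\ell}.
\end{gather*}
Let $\vartheta^\star=\gamma_3/\mu_0$ if $\mu_0\ne0$, and $\vartheta^\star=0$ otherwise. Put $\gamma=\gamma_1-(\mu_0\vartheta^\star)^2$ and
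\[
\beta_1(w)=\gamma-2\gamma_2\wt\mu_1\,\xi^\top Fw+w^\top A_1w,\qquad \beta_2(w)=w^\top A_2w .
\]
The factors $\theta_1,\theta_2\in(0,1]$ are defined by
\begin{equation}\label{fix}
\theta_r\big(1+\tr(N_rH^{-1})\big)=1\quad(r=1,2),\qquad H=\theta_1A_1+\theta_2A_2+\lambda I .
\end{equation}
The \emph{deterministic formulation} is
\begin{equation}\label{det}
V=\min_wJ(w),\qquad J(w)=\theta_1\beta_1(w)+\theta_2\beta_2(w)+\lambda\norm w^2 .
\end{equation}
Its minimizer is $\bar w=\theta_1\gamma_2\wt\mu_1H^{-1}F^\top\xi$. Finally, define $e_1,e_2$ and $\Omega$ by the linear system
\begin{equation}\label{omega}
e_r=\beta_r(\bar w)+\tr(A_r\Omega),\qquad\Omega=H^{-1}\big(\theta_1^2e_1N_1+\theta_2^2e_2N_2\big)H^{-1}.
\end{equation}
Lemma \ref{detlem} below shows that \eqref{fix} and \eqref{omega} have unique solutions, and that $V$ has the order of
\[
\omega=\frac n{n+k}.
\]

\begin{theorem}[Unconditional Characterization]\label{main}
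Under Assumptions \ref{a1}--\ref{a5}, the following statements hold.
\begin{itemize}
\item[\bf(a)] We have $L(\wh w)/V\to1$ in probability, and
\[
\mathcal E_{\rm train}=\tfrac12(\theta_1^2e_1+\theta_2^2e_2)+o_P(\omega).
\]
\item[\bf(b)] For every sequence of matrices $0\preceq B\preceq CH$ that depend only on $(F,\xi)$,
\begin{equation}\label{weights}
(\wh w-\bar w)^\top B(\wh w-\bar w)=\tr(B\Omega)+o_P(\omega).
\end{equation}
Moreover, $\mu_0(\one^\top\wh w-\vartheta^\star)$ and $\norm{\wh w}_\infty$ tend to zero in probability.
\item[\bf(c)] Let $(g_1,g_2)$ be Gaussian with mean $(0,\mu_{0s}\vartheta^\star)$ and covariance
\[
\begin{bmatrix}1&\mu_{1s}\xi^\top F\bar w\\ \mu_{1s}\xi^\top F\bar w&\varsigma^2\end{bmatrix},\qquad
\varsigma^2=\tr\big[(\mu_{1s}^2M+\mu_{2s}^2I)(\bar w\bar w^\top+\Omega)\big].
\]
Given the training data, the score has mean $\mu_{0s}\vartheta^\star+o_P(1)$ and variance $\varsigma^2+o_P(1)$. Furthermore,
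\[
\mathcal E_{\rm test}=\frac1{4^\upsilon}\E\big[(\varphi(g_1)-\wh\varphi(g_2))^2\big]+o_P(1).
\]
\end{itemize}
\end{theorem}

The proof is given in Section \ref{sec:proof}. Since the sequence $\ell(p)$ is arbitrary, the approximation is uniform in $\ell$.

To compare with \cite[Theorem 1]{DL}, fix $\ell$, and let $n/p$, $k/p$ and the spectral distribution of $M$ converge. That theorem is stated through a scalar min-max problem in the variables $(t_1,t_2,\tau_1,\tau_2)$. After the substitution $\theta_r=t_r/\tau_r$, its objective is the limit of
\[
\frac12\min_wJ(w)+\frac12\sum_{r=1}^2\frac{t_r^2}{\ell}\Big(\frac1{\theta_r}-1-\tr(N_rH^{-1})\Big).
\]
Stationarity in $t_r^2$ is \eqref{fix}. Stationarity in $\theta_r$ is \eqref{omega}, with $e_r=\tau_r^2/\ell$. Thus \eqref{fix} and \eqref{omega} are the saddle point equations of \cite{DL}, written in a form that remains meaningful outside the proportional regime.

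\subsection{Noise Regularization Effects}
Let $\wh\sigma(t)=\E\sigma(t+\Delta v_1)$. The \emph{limiting formulation} of \cite{DL} selects the minimizer $\wlim$ of
\[
\Llim(w)=\frac1n\sum_{i=1}^n\big(y_i-w^\top\wh\sigma(F^\top a_i)\big)^2+w^\top Rw+\lambda\norm w^2 .
\]
The next theorem says when this weighted ridge problem can replace \eqref{noisy}.

\begin{theorem}[Sharp Regularization Criterion]\label{reg}
Under Assumptions \ref{a1}--\ref{a5}, the following statements hold.
\begin{itemize}
\item[\bf(a)] There are constants $c,C>0$ such that
\[
\frac{ck}{k+n\ell}-o_P(1)\le1-\frac{\min L}{\min\Llim}\le\frac{Ck}{k+n\ell}+o_P(1).
\]
In particular, $\min L/\min\Llim\to1$ in probability if and only if $k/(n\ell)\to0$.
\item[\bf(b)] If $k/(n\ell)\to0$, then $\norm{\wh w-\wlim}^2=o_P(\omega)$ and
\[
\E_{a_{\rm new}}\Big[\big((\wh w-\wlim)^\top\sigma(F^\top a_{\rm new})\big)^2\Big]=o_P(1).
\]
\end{itemize}
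\end{theorem}
The proof is given in Section \ref{pf:reg}. In the proportional regime, the criterion asks only that $\ell\to\infty$, at any speed. For wider models, $\ell$ must outgrow the ratio $k/n$.

\section{Behavior of Very Wide Models}\label{sec:wide}
\subsection{Many Injections in a Wide Model}
Our first example concerns a regime that cannot occur when the dimensions are proportional.

\begin{corollary}[Collapse to a Constant]\label{collapse}
Under Assumptions \ref{a1}--\ref{a5}, we have $\mathcal E_{\rm train}=O_P(n/k)$ and
\[
\E_{a_{\rm new}}\Big[\big(\wh w^\top\sigma(F^\top a_{\rm new})-\mu_{0s}\vartheta^\star\big)^2\Big]\le C\Big(\frac1\ell+\frac nk\Big)+o_P(1).
\]
\end{corollary}
If $\ell$ and $k/n$ both diverge, the model therefore fits the noisy samples, but its score on a fresh input is asymptotically constant. This happens even for a noiseless linear teacher with $n/p\to\infty$.

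\subsection{Quadratic Width}
Our second example shows that the width condition in Theorem \ref{main} is optimal. The mechanism is known from \cite{MMM,HLM}: at width of order $p^2$, the model starts to learn the quadratic part of the teacher.

\begin{theorem}[Failure at Quadratic Width]\label{sharp}
Let $\sigma$ and $\varphi$ be the ReLU function, and let $F$ have independent columns that are uniform on the unit sphere. Keep Assumption \ref{a1}, and fix $\lambda,\Delta,b>0$. Let $k=\lfloor bp^2\rfloor$ and $n/k\to\infty$, with $\ell$ arbitrary. There is $c>0$ such that $\PP(\min L\le(1-c)V)\ge c$ for all large $p$.
\end{theorem}
Both results are proved in Section \ref{pf:wide}.

\section{Technical Details: Analysis of the Noisy Formulation}\label{sec:proof}
\subsection{Notation and Standard Tools}
Put $n_1=n$, $n_2=n\ell$ and $\omega_r=(1+k/n_r)^{-1}$, so that $\omega=\omega_1\le\omega_2$. Assumption \ref{a2} gives
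\begin{equation}\label{small}
k/(np)\to0,\qquad 1/p=o(\omega).
\end{equation}
By passing to subsequences, we may assume that one of two cases holds. In \emph{Case I}, $k=O(n)$. In \emph{Case II}, $k\ge n$ and $\sigma$ is Lipschitz.

The \emph{matrix} of a quadratic function is half its Hessian, and $\norm w_B^2=w^\top Bw$. We use the following facts, in which $g$ is a standard Gaussian vector.
\begin{itemize}
\item[(T1)] The orthonormal Hermite polynomials satisfy $\E[h_d(u^\top g)h_{d'}(v^\top g)]=1_{d=d'}(u^\top v)^d$ for unit vectors $u,v$. A polynomial in $g$ of degree at most $d$ has $L^4$ norm at most $3^{d/2}$ times its $L^2$ norm \cite{Janson}.

\item[(T2)] If $\psi\ge0$ is $b$-Lipschitz, then $\abs{\psi(g)-(\E\psi(g)^2)^{1/2}}\le b(1+t)$ with probability at least $1-2e^{-t^2/2}$. This combines Gaussian concentration with the Poincar\'e inequality.

\item[(T3)] For independent random vectors $v_1,\dots,v_N$, symmetrization and contraction \cite{LT} give
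\[
\E\sup_{\norm w\le1}\frac1N\sum_i\big(\E\abs{w^\top v_i}-\abs{w^\top v_i}\big)\le\frac4N\Big(\sum_i\E\norm{v_i}^2\Big)^{1/2}.
\]

\item[(T4)] Let $\psi\in C^2$ with $\E\psi(g)^4<\infty$. By \cite[Theorem 2.2]{Cha}, the total variation distance from $\psi(g)$ to the Gaussian law with the same mean and variance is at most
\[
2\sqrt5\,(\E\norm{\nabla\psi}^4)^{1/4}(\E\norm{\nabla^2\psi}^4)^{1/4}/\operatorname{Var}\psi(g).
\]

\item[(T5)] Let $q$ be a quadratic function with matrix $A\succ0$ and minimizer $w$. Let $q'\ge0$ be a quadratic function with matrix at most $bA$. Then
\[
q'(w)/(1+b)\le\min(q+q')-\min q\le q'(w).
\]
Indeed, $\sqrt{q'(w)}\le\sqrt{q'(u)}+\sqrt b\norm{u-w}_A$ for all $u$. The Cauchy--Schwarz inequality then gives the lower bound, and evaluation at $w$ gives the upper bound.
\end{itemize}

\subsection{Asymptotic Analysis of the Noisy Formulation}
\subsubsection{Properties of the Deterministic Formulation}
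We need the deterministic formulation together with its first order perturbations.

\begin{lemma}[Deterministic Formulation]\label{detlem}
The systems \eqref{fix} and \eqref{omega} have unique solutions, and $e_1,e_2\ge0$. Moreover,
\begin{equation}\label{bounds}
\theta_r\asymp\omega_r,\qquad V\asymp\omega,\qquad\norm{\bar w}_H^2+\tr(H\Omega)\le C\omega,\qquad\Omega\preceq\frac{C\omega}nH^{-1}.
\end{equation}
Let $0\preceq B\preceq CH$ and $t\in[0,1]$. Let $\theta_r(t)$ and $H_t$ solve \eqref{fix} with $\lambda I+tB$ in place of $\lambda I$, and put
\[
J_t(w)=\sum_r\theta_r(t)\beta_r(w)+\lambda\norm w^2+t\norm{w-\bar w}_B^2 .
\]
Then $\theta_r(t)\asymp\omega_r$ and $\min J_t\asymp\omega$. Both $J_t(\bar w)$ and $\min J_t$ equal $V+t\tr(B\Omega)+O(t^2\omega)$.
\end{lemma}
\begin{proof}
Since $\sigma$ is not affine and $\Delta>0$, we have $\mu_2^2,\mu_3^2>0$, see \eqref{mus} below. Hence $N_r\succeq cI/n_r$. Also, $\tr N_r\le Ck/n_r$ because $\tr M=k$. For $x\in(-\infty,0]^2$ and $B\succeq0$ with $\tr B\le Ck$, define
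\[
H(x,t)=\sum_re^{x_r}A_r+\lambda I+tB,\qquad\Psi_r(x,t)=-\log\big(1+\tr(N_rH(x,t)^{-1})\big).
\]
We have $H(x,t)\succeq\lambda I$ and $\tr H(x,t)\le Ck$. By Jensen's inequality,
\begin{equation}\label{traces}
\tr(N_rH(x,t)^{-1})\asymp\tr(N_rH(x,t)^{-2})\asymp k/n_r .
\end{equation}
The Jacobian $\Gamma=\partial_x\Psi$ has nonnegative entries. Its row sums satisfy
\begin{equation}\label{contr}
\sum_s\Gamma_{rs}\le1-\frac{1+\lambda\tr(N_rH(x,t)^{-2})}{1+\tr(N_rH(x,t)^{-1})}\le1-c.
\end{equation}
Thus $\Psi(\cdot,t)$ is a contraction in the maximum norm. Its unique fixed point is $x(t)=\log\theta(t)$, and \eqref{traces} gives $\theta_r(t)\asymp\omega_r$. This applies to every $B\preceq CH$, since $\tr H\le Ck$.

Bessel's inequality gives $\gamma\ge\gamma_2^2$. With $q=\wt\mu_1\xi^\top Fw$, it follows that $\beta_1\ge0$ and
\begin{equation}\label{floor}
\beta_1(w)+\beta_2(w)\ge(\gamma_2-q)^2+\Delta^2q^2\ge\frac{\gamma_2^2\Delta^2}{1+\Delta^2}.
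\end{equation}
Hence $\min J_t\ge c\omega$. The identity $V=\theta_1\gamma-\norm{\bar w}_H^2$ then gives $V\asymp\omega$ and $\norm{\bar w}_H^2\le C\omega$.

At the fixed point for $t=0$, we have $\Gamma_{rs}=\theta_r\theta_s\tr(N_rH^{-1}A_sH^{-1})$. In terms of row vectors, \eqref{omega} becomes
\begin{equation}\label{rowvec}
(\theta_re_r)_r\,(I-\Gamma)=(\theta_r\beta_r(\bar w))_r .
\end{equation}
By \eqref{contr}, the solution is unique and nonnegative, and $\sum_r\theta_re_r\le CV$. By \eqref{fix},
\begin{equation}\label{trHO}
\tr(H\Omega)=\sum_r\theta_re_r(1-\theta_r)\le C\omega .
\end{equation}
Since $R\preceq CS$ and $\theta_2/\ell\le C\theta_1$, we have $\theta_rN_r\preceq CH/n$. This proves the last bound in \eqref{bounds}.

For the expansion, note that $\theta_s(t)A_s$ and $B$ are at most $CH_t$. The first and second partial derivatives of $\Psi$ at $(x(t),t)$ are therefore bounded. By \eqref{contr} and implicit differentiation, $x'(t)$ and $x''(t)$ are bounded, and
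\[
(I-\Gamma)x'(0)=\big(\theta_r\tr(N_rH^{-1}BH^{-1})\big)_r .
\]
Together with \eqref{rowvec}, this gives $\sum_r\theta_r'(0)\beta_r(\bar w)=\tr(B\Omega)$. The expansion of $J_t(\bar w)$ follows.

Finally, $\nabla J_t(\bar w)=\sum_r(\theta_r(t)-\theta_r)\nabla\beta_r(\bar w)$. Since $\beta_r$ is a nonnegative quadratic function, $\nabla\beta_r\nabla\beta_r^\top\preceq4\beta_rA_r$. Hence $J_t(\bar w)-\min J_t=\frac14\norm{\nabla J_t(\bar w)}_{H_t^{-1}}^2\le Ct^2\omega$.
\end{proof}

We next record what we need from $\xi$. Write $\bar w=T\xi$. The matrix $T$ does not depend on $\xi$, and $TT^\top\preceq C\omega H^{-1}$ because $\omega M\preceq CH$. The moments of the uniform law on the sphere give
\[
\E\norm{F^\top\xi}_4^4+\E\norm{\bar w}_4^4\le\frac{Ck}{p^2},\qquad
\E(\one^\top\bar w)^2\le\frac{C\omega}p\one^\top H^{-1}\one .
\]
Also, $\norm{F^\top\xi}^2$ has mean $k/p$ and variance at most $Ck^2/p^3$. After discarding events of vanishing probability, we may therefore treat $\xi$ as deterministic, with
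\begin{equation}\label{xi}
\norm{F^\top\xi}_4+\norm{\bar w}_4\to0,\qquad\frac{(\one^\top\bar w)^2}{\one^\top H^{-1}\one}=o(\omega),\qquad\norm{F^\top\xi}^2\ge\frac k{2p}.
\end{equation}

\subsubsection{Formulating the Interpolation}
Until further notice, $\ell$ is finite. Define
\[
X_i=\ell^{-1/2}[x_{i1},\dots,x_{i\ell}],\qquad\bar x_i=\frac1\ell\sum_jx_{ij},\qquad\varepsilon_i(w)=\ell^{-1/2}y_i\one_\ell-X_i^\top w .
\]
Let $\Pi_1=\one_\ell\one_\ell^\top/\ell$ and $\Pi_2=I-\Pi_1$. We drop the index $i$ for a generic block.

Write $\sigma(\sqrt{1+\Delta^2}\,t)=\sum_dc_dh_d(t)$ and $\nu=1/(1+\Delta^2)$. By (T1),
\begin{equation}\label{mus}
\mu_0=c_0,\quad\wt\mu_1^2=c_1^2\nu,\quad\wh\mu_1^2=c_1^2(1-\nu),\quad\mu_2^2=\sum_{d\ge2}c_d^2\nu^d,\quad\mu_3^2=\sum_{d\ge2}c_d^2(1-\nu^d).
\end{equation}
Let $x,x'$ be the features of two noisy copies of one input. Put $\wt S=\E[xx'^\top]$ and $\wt R=\E[xx^\top]-\wt S$. By (T1) and Assumption \ref{a5}(b),
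\begin{equation}\label{moments}
\begin{aligned}
\wt S&=\sum_dc_d^2\nu^dM^{\circ d}=S+\Big(\mu_0^2+\frac{c_2^2\nu^2}p\Big)\one\one^\top+o(1),\\
\wt R&=\sum_dc_d^2(1-\nu^d)M^{\circ d}=R+\frac{c_2^2(1-\nu^2)}p\one\one^\top+o(1),
\end{aligned}
\end{equation}
with errors in operator norm. Assumption \ref{a4} gives $c_2^2\le C\mu_0^2$. Similarly,
\begin{equation}\label{cross}
\E[yx]=\gamma_3\mu_0\one+\gamma_2\wt\mu_1F^\top\xi+\eta,\qquad
\eta_\alpha=\sum_{d\ge2}c_d\,\E[\varphi(s)h_d(s)]\,(\sqrt\nu\,\xi^\top f_\alpha)^d .
\end{equation}
Since $\abs{\eta_\alpha}\le C(\xi^\top f_\alpha)^2$, \eqref{xi} gives $\norm\eta\to0$.

Define $\wt A_r,\wt N_r$ as $A_r,N_r$, with $\wt S,\wt R$ in place of $S,R$. The function $\wt\beta_r(w)=\E\norm{\Pi_r\varepsilon(w)}^2$ has matrix $\E[X\Pi_rX^\top]=\wt A_r$.

We analyze a family of costs that serves both main theorems. Fix $t,\kappa\in[0,1]$ and $0\preceq B\preceq CH$, and assume that
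\begin{equation}\label{kappa}
\kappa=1\quad\text{or}\quad k/(n\ell)\to0 .
\end{equation}
Put $\kappa_1=1$, $\kappa_2=\kappa$, $W=\Pi_1+\sqrt\kappa\,\Pi_2$ and $\cI(w)=\mu_0^2(\one^\top w-\vartheta^\star)^2$. Define
\begin{align*}
P(w)&=\lambda\norm w^2+(1-\kappa)\theta_2(t)\beta_2(w)+t\big(\norm{w-\bar w}_B^2+\omega\cI(w)\big),\\
L^{\kappa,t}(w)&=\frac1n\sum_{i=1}^n\norm{W\varepsilon_i(w)}^2+P(w).
\end{align*}
Note that $L^{1,0}=L$. Let $\Theta=\sum_r\kappa_r\theta_r(t)\Pi_r$. The population term is
\[
\Phi(w)=\E[\varepsilon(w)^\top\Theta\,\varepsilon(w)]=\sum_r\kappa_r\theta_r(t)\wt\beta_r(w),
\]
and its matrix is $K=\E[X\Theta X^\top]$. For $0\le m\le n$, the \emph{interpolating formulation} is
\[
\cL_m(w)=\frac1n\sum_{i\le m}\norm{W\varepsilon_i(w)}^2+\Big(1-\frac mn\Big)\Phi(w)+P(w).
\]
Let $Q_m$ be the inverse of its matrix. We track the three quantities
\[
U_{0,m}=\frac{\min\cL_m}{\min\cL_0},\qquad U_{r,m}=\theta_r(t)\big(1+\kappa_r\tr(\wt N_rQ_m)\big)\quad(r=1,2).
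\]

\begin{lemma}[Initial Point]\label{init}
We have $\min\cL_0\ge c\omega$ and $\min\cL_0=V+t\tr(B\Omega)+O(t^2\omega)+o(\omega)$. Moreover, $U_{1,0}\to1$ and $U_{2,0}\to1$.
\end{lemma}
\begin{proof}
By \eqref{moments} and \eqref{cross},
\begin{equation}\label{L0}
\cL_0(w)=J_t(w)+(\theta_1(t)+t\omega)\cI(w)+c'\mu_0^2\frac{(\one^\top w)^2}p-2\theta_1(t)\eta^\top w+w^\top Ew,
\end{equation}
where $0\le c'\le C$ and $\norm E\to0$. The last two terms are $o(1)(\omega+\norm w^2)=o(1)J_t(w)$, uniformly in $w$. Hence $\min\cL_0\ge(1-o(1))\min J_t$.

For the upper bound, we evaluate \eqref{L0} at $\bar w+u$. Take $u=0$ if $\mu_0=0$. Otherwise, take
\[
u=(\vartheta^\star-\one^\top\bar w)\frac{H^{-1}\one}{\one^\top H^{-1}\one}.
\]
Since $\one^\top H^{-1}\one\ge k/\norm H\ge cp$, \eqref{small} and \eqref{xi} give $\norm u_H^2=o(\omega)$. As $H_t\preceq CH$, we get $J_t(\bar w+u)=J_t(\bar w)+o(\omega)$. The second term of \eqref{L0} vanishes, and the third is $O(1/p)=o(\omega)$. Lemma \ref{detlem} now gives the claims on $\min\cL_0$.

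Next, $Q_0^{-1}=H_t+b\one\one^\top+E$ with $b\ge\theta_1(t)\mu_0^2$. We claim that
\[
\tr(\wt A_1Q_0)=\tr(A_1H_t^{-1})+o(k),\qquad\tr(\wt RQ_0)=\tr(RH_t^{-1})+o(k).
\]
All these traces are $O(k)$, so removing $E$ and the $o(1)$ terms of \eqref{moments} changes them by $o(k)$. The multiple of $\one\one^\top$ in $\wt A_1$ is zero if $\mu_0=0$. Otherwise it contributes at most $C\mu_0^2/b\le C/\omega=o(k)$. The multiple of $\one\one^\top$ in $\wt R$ contributes at most $Ck/p$. Finally, removing $b\one\one^\top$ changes the inverse by a matrix of rank at most one and norm at most $1/\lambda$. This changes the traces against $A_1$ and $R$ by at most $Ck/p$, and the claim follows.

Since $\theta_r(t)k/n_r\le C$, we obtain $\theta_r(t)(1+\tr(\wt N_rQ_0))\to1$. If $\kappa<1$, then $\tr(\wt N_2Q_0)\le Ck/(n\ell)\to0$ by \eqref{kappa}, so the factor $\kappa_2$ has no effect.
\end{proof}

\subsubsection{Estimates for the Noisy Blocks}
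The interpolation uses three estimates, all uniform in $\ell$. Their proofs are deferred to Appendices \ref{pf:block}--\ref{pf:coer}.

\begin{lemma}[Block Concentration]\label{block}
Let $0\preceq Q\preceq I/\lambda$ be deterministic. Put $G=X^\top QX/n$ and
\[
D=I+\E G=D_1\Pi_1+D_2\Pi_2,\qquad D_r=1+\tr(\wt N_rQ).
\]
Assume that $D_r\ge c/\omega_r$ for $r=1,2$. Then $\chi=\norm{D^{-1/2}(G-\E G)D^{-1/2}}$ tends to zero in probability, uniformly in $Q$. In Case II, we also have $n\PP(\chi>1/2)\to0$, uniformly in $Q$.
\end{lemma}

\begin{lemma}[Uniform Integrability]\label{ui}
The variables $w^\top X\Theta X^\top w/(w^\top Kw+\norm w^2)$, indexed by $p$ and $w\ne0$, are uniformly integrable.
\end{lemma}

For the third estimate, let $n'=\lfloor n/2\rfloor$, and define
\[
\cM_r(w)=\frac1{n'}\sum_{i\le n'}\norm{\Pi_rX_i^\top w}^2,\qquad
\norm w_*^2=\mu_0^2(\one^\top w)^2+\norm{Fw}^2+\norm w^2 .
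\]
Note that $\cM_1(w)$ is the average of $(w^\top\bar x_i)^2$ over $i\le n'$.

\begin{lemma}[Coercivity]\label{coer}
There are variables $\Lambda_p=O_P(1)$, depending only on the first $n'$ blocks, such that for all $w$ and all $\kappa\in[0,1]$,
\begin{align}
\norm w_*^2&\le\Lambda_p\big(\cM_1(w)+\norm w^2/\omega\big),\label{coer1}\\
w^\top(\omega\wt A_1+\kappa\omega_2\wt A_2)w&\le\Lambda_p\big(\omega\cM_1(w)+\kappa\cM_2(w)+\norm w^2\big).\label{coer2}
\end{align}
The bound \eqref{coer1} also holds for $\ell=\infty$, with $\bar x_i=\wh\sigma(F^\top a_i)$.
\end{lemma}

\subsubsection{Analysis of the Interpolating Formulation}
We now show that the optimal cost is conserved along the interpolation.

\begin{proposition}[Conservation of the Cost]\label{flow}
Under \eqref{kappa}, $\min\cL_n/\min\cL_0\to1$ in probability. Consequently,
\[
\min L^{\kappa,t}=V+t\tr(B\Omega)+O(t^2\omega)+o_P(\omega).
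\]
\end{proposition}
\begin{proof}
We write $\theta_r$ for $\theta_r(t)$, and $\E_m$ for the expectation given the first $m$ blocks. Let $\delta_m=\max_{0\le r\le2}\abs{U_{r,m}-1}$. By Lemma \ref{init}, $\delta_0\to0$.

Fix a large constant $\Lambda$, on which the constants in this proof may depend. Let $\mathcal G$ be the event that $\Lambda_p\le\Lambda$ and $\sum_{i\le n'}y_i^2\le\Lambda n'$. Let $\tau$ be the first $m<n$ for which either $\delta_m>1/2$, or $m\ge n'$ and $\mathcal G$ fails. Put $\tau=n$ if there is no such $m$. This is a stopping time.

\emph{Step 1: bounds before stopping.} Let $m<\tau$. Put $\cL^-=\cL_m-\Phi/n$. Let $w^-$ be its minimizer and $Q$ the inverse of its matrix. We claim that
\begin{equation}\label{apriori}
K+I\preceq CQ^{-1},\qquad\norm{w^-}_K^2+\norm{w^-}^2\le C\big(\cL^-(w^-)+\omega\big)\le C\min\cL_0 .
\end{equation}
If $m<n'$, then $\Phi$ has coefficient at least $1/2$ in $\cL^-$, and $\norm w_K^2\le2\Phi(w)+2\theta_1\gamma_1$. This gives the first two inequalities. If $m\ge n'$, they follow from \eqref{coer2}. Here we use that $\Pi_2\varepsilon_i(w)=-\Pi_2X_i^\top w$ and that, on $\mathcal G$,
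\[
\omega\cM_1(w)\le\frac2{n'}\sum_{i\le n'}\norm{\Pi_1\varepsilon_i(w)}^2+2\omega\Lambda .
\]
The last inequality holds because $\cL^-\le\cL_m$, $U_{0,m}\le2$ and $\min\cL_0\ge c\omega$.

\emph{Step 2: adding the population term.} By \eqref{apriori}, (T5) and the Woodbury identity,
\begin{equation}\label{pop}
\min\cL_m-\min\cL^-=\frac{1+O(1/n)}n\Phi(w^-),\qquad\frac{QKQ}{n+C}\preceq Q-Q_m\preceq\frac{QKQ}n .
\end{equation}
Also, $Q_m\preceq Q\preceq(1+C/n)Q_m$.

\emph{Step 3: adding a block instead.} Let $X=X_{m+1}$, $\varepsilon=\varepsilon_{m+1}(w^-)$ and $G=X^\top QX/n$. The cost $\cL_{m+1}$ is $\cL^-$ plus the loss of this block. Minimizing the quadratic function gives
\begin{equation}\label{add}
\min\cL_{m+1}-\min\cL^-=\frac{\varepsilon^\top Z\varepsilon}n,\qquad Q-Q_{m+1}=\frac{QXZX^\top Q}n,
\end{equation}
where $Z=W(I+WGW)^{-1}W$.

The new block is independent of $Q$, and $D_r\ge U_{r,m}/\theta_r\ge c/\omega_r$. Thus Lemma \ref{block} applies conditionally. Denote its error by $\chi_m$, and put $\bar\chi_m=\min(\chi_m,1)$. Replacing $G$ by $\E_mG$ in $Z$ gives
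\[
Z_0=\sum_r\frac{\kappa_r}{1+\kappa_r\tr(\wt N_rQ)}\Pi_r,\qquad\pm(Z_0-\Theta)\preceq C(\delta_m+1/n)\Theta .
\]
Since $W^2\preceq I$, we have $\pm W(G-\E_mG)W\preceq\chi_m(I+W(\E_mG)W)$. Hence $\pm(Z-Z_0)\preceq2\chi_mZ_0$ when $\chi_m\le1/2$. In Case II, a union bound shows that $\chi_m\le1/2$ for all $m<\tau$, with probability tending to one. In Case I, we always have $0\preceq Z\preceq W^2\preceq CZ_0$. So in both cases, with probability tending to one,
\begin{equation}\label{Z}
\pm(Z-\Theta)\preceq C(\bar\chi_m+\delta_m+1/n)\,\Theta\qquad\text{for all }m<\tau .
\end{equation}

\emph{Step 4: the increments.} Define the nonnegative variables
\[
Y_{0,m}=\frac{\varepsilon^\top\Theta\varepsilon}{\min\cL_0},\qquad Y_{r,m}=\kappa_r\theta_r\tr(\wt N_rQX\Theta X^\top Q)\quad(r=1,2),
\]
and set them to zero for $m\ge\tau$. We claim that their conditional laws form a uniformly integrable family.

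For $Y_{0,m}$, use $\varepsilon^\top\Theta\varepsilon\le2\theta_1y_{m+1}^2+2\norm{X^\top w^-}_\Theta^2$, together with \eqref{apriori} and Lemma \ref{ui}. For $r=1,2$, the variable $Y_{r,m}$ is the sum of $w^\top X\Theta X^\top w$ over the columns $w$ of $Q(\kappa_r\theta_r\wt N_r)^{1/2}$. The denominators in Lemma \ref{ui} for these columns add up to
\[
\kappa_r\theta_r\tr\big(\wt N_rQ(K+I)Q\big)\le C\kappa_r\theta_r\tr(\wt N_rQ)\le C .
\]
Convex combinations preserve uniform integrability, so the claim follows.

Recall that $\E_m[\varepsilon^\top\Theta\varepsilon]=\Phi(w^-)$ and $\E_m[X\Theta X^\top]=K$. Subtract \eqref{pop} from \eqref{add} and use \eqref{Z}. For $m<\tau$ and $r=0,1,2$, we get
\begin{equation}\label{incr}
U_{r,m+1}-U_{r,m}=\pm\frac{Y_{r,m}-\E_mY_{r,m}}n+\frac1nO\Big(\big(\bar\chi_m+\delta_m+\tfrac1n\big)Y_{r,m}+\tfrac1n\Big).
\end{equation}
The sign is positive for $r=0$ and negative otherwise.

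\emph{Step 5: summation.} The partial sums of the first term in \eqref{incr} form a martingale whose maximal modulus is $o_P(1)$. To see this, truncate $Y_{r,m}$ at a level $b$. By Doob's inequality, the bounded part contributes $O_P(b/\sqrt n)$. The remainder contributes an amount whose expectation tends to zero as $b\to\infty$, uniformly in $p$.

Uniform integrability and Lemma \ref{block} also give $n^{-1}\E\sum_{m<\tau}\bar\chi_mY_{r,m}\to0$. With $Y_j=\sum_rY_{r,j}$, we obtain
\[
\delta_m\le o_P(1)+\frac Cn\sum_{j<m}\delta_jY_j\qquad\text{uniformly in }m\le\tau .
\]
Since $n^{-1}\sum_jY_j=O_P(1)$, the discrete Gr\"onwall inequality gives $\delta_\tau=o_P(1)$. Therefore $\PP(\tau<n)\le\PP(\mathcal G^c)+o(1)$. Letting $\Lambda\to\infty$ shows that $\delta_n=o_P(1)$. The second claim follows from Lemma \ref{init}, since $\cL_n=L^{\kappa,t}$.
\end{proof}

\subsubsection{Asymptotic Analysis of the Weights and the Training Error}
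We prove parts (a) and (b) of Theorem \ref{main}. Proposition \ref{flow} with $\kappa=1$ and $t=0$ gives $L(\wh w)/V\to1$ in probability.

Let $q_B(w)=\norm{w-\bar w}_B^2+\omega\cI(w)$, so that $L^{1,t}=L+tq_B$. By \eqref{moments}, the matrix of $q_B$ is at most $C(\omega\wt A_1+\omega_2\wt A_2+I)$. By \eqref{coer2}, it is therefore at most $C(1+\Lambda_p)$ times the matrix of $L$. For fixed $t\in(0,1]$, (T5) and Proposition \ref{flow} give
\[
\frac{q_B(\wh w)}{1+C(1+\Lambda_p)t}\le\frac{\min L^{1,t}-\min L}{t}=\tr(B\Omega)+O(t\omega)+o_P(\omega)\le q_B(\wh w).
\]
Since $\tr(B\Omega)\le C\omega$, letting $t\to0$ gives $q_B(\wh w)=\tr(B\Omega)+o_P(\omega)$. The choice $B=0$ shows that $\cI(\wh w)=o_P(1)$. Then \eqref{weights} follows.

These conclusions extend to $\ell=\infty$. Fix $p$ and let $\ell\to\infty$. The deterministic quantities converge to their values at $\ell=\infty$, by uniqueness in Lemma \ref{detlem}. By the law of large numbers, the coefficients of $L^{\kappa,0}$ converge almost surely to those of $\kappa L_\infty+(1-\kappa)\Llim$. Hence the minima and minimizers converge too. We can thus choose a finite $\ell(p)\ge k$ so large that all the differences are $o_P(\omega)$. This choice satisfies \eqref{kappa} for every $\kappa$. Writing $V_\infty$ for the value of $V$ at $\ell=\infty$, we also obtain
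\begin{equation}\label{mix}
\min\big(\kappa L_\infty+(1-\kappa)\Llim\big)=V_\infty+o_P(\omega)\qquad\text{for each }\kappa\in[0,1].
\end{equation}
From now on, $\ell$ may be infinite.

If $u^\top H^{-1}u\le C$, then $uu^\top\preceq CH$. By \eqref{weights} and \eqref{bounds}, $u^\top(\wh w-\bar w)=o_P(\sqrt\omega)$. Apply this to $u=\sqrt\omega F^\top\xi$ and to $u=B\bar w/\sqrt\omega$. This gives
\begin{equation}\label{overlap}
\xi^\top F\wh w=\xi^\top F\bar w+o_P(1),\qquad\norm{\wh w}_B^2=\norm{\bar w}_B^2+\tr(B\Omega)+o_P(\omega).
\end{equation}
Taking $B=\lambda I$, we find $2\mathcal E_{\rm train}=\sum_r\theta_r\beta_r(\bar w)-\lambda\tr\Omega+o_P(\omega)$. By \eqref{omega} and \eqref{trHO}, the deterministic part equals
\[
\sum_r\theta_re_r-\tr(H\Omega)=\sum_r\theta_r^2e_r .
\]
This proves (a).

It remains to show that $\wh w$ is delocalized. Put $u_\alpha=(\wh w_\alpha-\bar w_\alpha)^2-\Omega_{\alpha\alpha}$. Apply \eqref{weights} to diagonal matrices with entries in $\{0,1\}$. It shows that $\sum_\alpha s_\alpha u_\alpha=o_P(1)$ for every deterministic sequence of sign vectors $(s_\alpha)$, and hence uniformly over sign vectors. The same therefore holds for independent uniform signs. Given $u$, flipping the sign at its largest entry shows that $\abs{\sum_\alpha s_\alpha u_\alpha}\ge\norm u_\infty$ with probability at least $1/2$. So $\norm u_\infty=o_P(1)$. Since $\Omega_{\alpha\alpha}\le C/n$ and $\norm{\bar w}_\infty\to0$, we get $\norm{\wh w}_\infty=o_P(1)$. This proves (b).

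\subsubsection{Asymptotic Analysis of the Generalization Error}
We now prove (c). By \eqref{overlap} with $B=\lambda I$ and $B=\omega M$,
\[
\norm{\wh w}^2=\norm{\bar w}^2+\tr\Omega+o_P(1),\qquad\norm{F\wh w}^2=\norm{F\bar w}^2+\tr(M\Omega)+o_P(1).
\]
The deterministic terms are bounded, by \eqref{bounds}. It suffices to treat a deterministic sequence $w$ that satisfies these two relations, the first relation in \eqref{overlap}, $\cI(w)\to0$ and $\norm w_\infty\to0$. We may also assume that the bounded scalar quantities converge.

Write $a=a_{\rm new}$ and $\sigma(t)=\mu_{0s}+\mu_{1s}t+\sigma_\perp(t)$. The score is
\[
\mu_{0s}\one^\top w+\mu_{1s}(Fw)^\top a+w^\top\sigma_\perp(F^\top a).
\]
Either $\one^\top w\to\vartheta^\star$, or $\sigma$ is odd and $\mu_{0s}=0$. In both cases the first term tends to $\mu_{0s}\vartheta^\star$.

Call $\psi=\sum_{d\ge2}\psi_dh_d$ \emph{admissible} if it is square integrable, and odd whenever $\sigma$ is odd. For such $\psi$, the variable $w^\top\psi(F^\top a)$ is orthogonal to the affine functions of $a$. By Assumption \ref{a5}(b),
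\begin{equation}\label{var}
\E\big(w^\top\psi(F^\top a)\big)^2=\sum_{d\ge2}\psi_d^2\,w^\top M^{\circ d}w=\E[\psi(s)^2]\,(\norm w^2+o(1)).
\end{equation}
With $\psi=\sigma_\perp$, this gives the claimed mean and variance.

Next, suppose that $\psi$ is admissible and smooth, with $\psi''$ bounded. For a bounded sequence $u\in\R^p$, consider $q(a)=u^\top a+w^\top\psi(F^\top a)$. Its Hessian is $F\diag(w\circ\psi''(F^\top a))F^\top$. By Assumption \ref{a5}(c), its norm tends to zero uniformly in $a$. Moreover,
\[
\E\norm{\nabla q}^2=\norm u^2+\sum_{d\ge2}d\,\psi_d^2\,w^\top M^{\circ d}w\le C .
\]
By (T2), $\E\norm{\nabla q}^4\le C$ as well. Thus (T4) shows that $q(a)$ is asymptotically Gaussian. This is also true, trivially, if its variance tends to zero.

Such functions $\psi$ approximate $\sigma_\perp$ in $L^2$: take a compactly supported smooth approximation, odd if necessary, and subtract its affine projection. By \eqref{var}, the conclusion extends to $\psi=\sigma_\perp$. The Cram\'er--Wold device then shows that $\xi^\top a$ and the score jointly have the same weak limit as $(g_1,g_2)$.

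If $\min(\ell,k/n)$ is bounded, the limiting score is not degenerate. Indeed, in this case $\omega_2\le C\omega$. Since $\omega k/p\ge c$, we get $\norm H\le C\omega k/p$. By \eqref{xi},
\[
\varsigma\ge\abs{\mu_{1s}\xi^\top F\bar w}\ge c\,\omega\norm{F^\top\xi}^2/\norm H\ge c .
\]
Hence, under Assumption \ref{a3}, $\wh\varphi$ is almost surely continuous at the limiting score in every case.

The law of $\xi^\top a$ does not depend on $p$. Conditionally on its randomness, $\varphi$ can therefore be approximated in $L^2$ by a bounded continuous function, uniformly in $p$. Finally, the squared score is uniformly integrable, because both its law and its mean converge to those of the limit. The linear growth of $\wh\varphi$ now gives the formula for $\mathcal E_{\rm test}$. This completes the proof of Theorem \ref{main}.

\subsection{Large Number of Noise Injections}\label{pf:reg}
We prove Theorem \ref{reg}. A superscript $\infty$ marks deterministic quantities at $\ell=\infty$. Let $\varrho=1-\omega_2=k/(k+n\ell)$. By Theorem \ref{main}(a) and \eqref{mix} with $\kappa=0$, part (a) reduces to the next lemma.

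\begin{lemma}[Deterministic Gap]\label{gap}
We have $V_\infty-V\asymp\varrho\,\omega$.
\end{lemma}
\begin{proof}
We may assume that $\ell<\infty$. Put $b=\theta_1/\ell+\theta_2(1-1/\ell)$. Then
\[
J=\theta_1\beta_1^\infty+b\beta_2^\infty+\lambda\norm w^2,\qquad J^\infty=\theta_1^\infty\beta_1^\infty+\beta_2^\infty+\lambda\norm w^2 .
\]
By \eqref{fix} and \eqref{traces}, $1-\theta_r\asymp1-\omega_r$. We also have $\theta_1\le\theta_2$ and $(1-\omega)/\ell\le\varrho$. Hence $1-b\asymp\varrho$.

Let $H'=H+(1-b)R=\theta_1S+R+\lambda I$. All the matrices here commute. Arguing as in \eqref{traces},
\[
\tr(N_1H^{-1})-\frac{\tr(SH'^{-1})}n=\frac{\tr(RH^{-1})}{n\ell}+\frac{1-b}n\tr(SH^{-1}RH'^{-1})\asymp\frac k{n\ell}+\frac{\varrho k}n\asymp\frac\varrho\omega .
\]
The last step uses $\varrho\le k/(n\ell)\le\varrho/\omega$. Both $1+\tr(N_1H^{-1})$ and $1+\tr(SH'^{-1})/n$ have order $1/\omega$.

Let $\Psi^\infty(x)=-\log(1+\tr(S(e^xS+R+\lambda I)^{-1})/n)$. We have shown that $\Psi^\infty(x)-x\asymp\varrho$ at $x=\log\theta_1$. By \eqref{contr}, the function $x-\Psi^\infty(x)$ has slope in $[c,1]$. It vanishes at $\log\theta_1^\infty$. Therefore $\theta_1^\infty-\theta_1\asymp\varrho\omega$.

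It follows that $J\ge(1-C\varrho)J^\infty$. By \eqref{floor}, it also follows that $J\le J^\infty-c\varrho\omega$. Taking minima proves the lemma.
\end{proof}

For part (b), let $w^\circ$ minimize $(L_\infty+\Llim)/2$. By \eqref{mix} with $\kappa=0,\frac12,1$,
\[
\big(L_\infty(w^\circ)-\min L_\infty\big)+\big(\Llim(w^\circ)-\min\Llim\big)=o_P(\omega).
\]
Both terms are nonnegative, so each is $o_P(\omega)$.

The vector $w^\circ$ does not depend on the injected noise. Given the unperturbed data, the variable $Y=L(w^\circ)/V_\infty\ge0$ therefore has mean $L_\infty(w^\circ)/V_\infty=1+o_P(1)$. Since $\varrho\to0$, we also have $Y\ge\min L/V_\infty=1-o_P(1)$. Writing $\abs{Y-1}=Y-1+2(1-Y)_+$, we conclude that $Y\to1$ in probability. Hence $L(w^\circ)-\min L=o_P(\omega)$.

The matrices of $L$ and $\Llim$ both dominate $\cM_1/3+\lambda\norm\cdot^2$. For $\Llim$, the form $\cM_1$ is taken at $\ell=\infty$. By \eqref{coer1}, each of $u=w^\circ-\wh w$ and $u=w^\circ-\wlim$ satisfies $\norm u^2=o_P(\omega)$ and $\norm u_*=o_P(1)$. Finally, (T1) and Assumptions \ref{a4} and \ref{a5}(b) give $\E(u^\top\sigma(F^\top a_{\rm new}))^2\le C\norm u_*^2$. This completes the proof of Theorem \ref{reg}.

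\subsection{Very Wide Models}\label{pf:wide}
\begin{proof}[Proof of Corollary \ref{collapse}]
The first claim follows from $\mathcal E_{\rm train}\le L(\wh w)=O_P(\omega)$. For the second, note that $H\succeq c\,\omega_2(M+I)$. This comes from the term $\theta_2A_2$ if $\ell\ge2$, and from $\theta_1A_1$ if $\ell=1$. By \eqref{bounds}, $\varsigma^2\le C\omega/\omega_2\le C(1/\ell+n/k)$. Now apply Theorem \ref{main}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The proof of Lemma \ref{detlem} does not use $k=o(p^2)$. Since $n/k\to\infty$, it gives $\theta_r\to1$ and $V\asymp1$. By \eqref{had2} and \eqref{had3} in Appendix \ref{pf:sphere}, the expansions \eqref{moments} hold with errors $O_P(1)$. Hence, for every $w$ that depends only on $(F,\xi)$ and satisfies $\one^\top w=\vartheta^\star$,
\begin{equation}\label{popq}
\E[L(w)\mid F,\xi]\le(1+o(1))J(w)-2\eta^\top w+O_P(1)\norm w^2+o(1).
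\end{equation}
By \eqref{sv}, all eigenvalues of $FF^\top$ have order $k/p$, with probability tending to one. Then $\bar w=F^\top u$ with $\norm u\le Cp/k$. It follows that $\norm{\bar w}=o_P(1)$ and $\abs{\one^\top\bar w}\le\norm{F\one}\norm u=O_P(1)$.

Let $v_\alpha=(\xi^\top f_\alpha)^2-1/p$. Given $\xi$, the pairs $(v_\alpha,v_\alpha f_\alpha)$ are independent and centered, with $\E v_\alpha^2\sim2/p^2$ and $\E v_\alpha^4=O(p^{-4})$. So $\norm v^2\to2b$ in probability, while $\one^\top v$ and $\norm{Fv}$ are $O_P(1)$. By \eqref{cross},
\[
\eta=b'(v+\one/p)+\eta',\qquad b'=c_2\nu\,\E[\varphi(s)h_2(s)],\qquad\E\norm{\eta'}^2\le Ck/p^3 .
\]
For the ReLU function, $b'>0$. Thus $\eta^\top v\to2bb'$ in probability, and $\norm\eta=O_P(1)$.

For $t\in(0,1)$, take $w=\bar w+tv+t'\one/k$, where $t'=O_P(1)$ is chosen so that $\one^\top w=\vartheta^\star$. We have $J(w)=V+\norm{w-\bar w}_H^2$ and $\norm{\one/k}_H^2=O_P(1/p)$. So the right side of \eqref{popq} is at most
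\[
V-4bb't+O_P(1)t^2+o_P(1).
\]
For a small fixed $t$, this is at most $(1-2c)V$ with probability at least $1/2$. Markov's inequality, applied to $L(w)$ given $(F,\xi)$, finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}
We proved the predictions of \cite{DL} for Gaussian noise injection without the correlated Gaussian equivalence conjecture. They hold for any number of injections and up to the optimal width $o(p^2)$. Within this range, noise injection has the same asymptotic cost as weighted ridge regression exactly when the width is negligible compared with the number $n\ell$ of noisy samples. Our analysis does not cover vanishing $\lambda$, columns of unequal norm, or activations that have $\mu_0=0$ and are not odd. Non-Lipschitz activations with $k/n\to\infty$ also remain open.

\section{Appendix: Additional Technical Details}\label{sec:app}
\subsection{Proof of Lemma \ref{block}: Block Concentration}\label{pf:block}
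The entries of $\E G$ are $(\tr(Q\wt S)+1_{j=j'}\tr(Q\wt R))/(n\ell)$. This gives the stated form of $D$, with $D_1\ge D_2\ge1$.

Assume first that $\sigma$ is Lipschitz. Put $b=\sqrt{k/(np)}$, which tends to zero. The hypothesis on $D_r$ gives
\begin{equation}\label{rel}
b\le C\sqrt{D_1/p},\qquad b/\sqrt\ell\le C\sqrt{D_2/p}.
\end{equation}
For $u\in\R^\ell$, consider
\[
\psi_u=\big(u^\top(I+G)u\big)^{1/2}=\Big(\norm u^2+\frac1{n\ell}\Big\lVert Q^{1/2}\sum_ju_j\sigma(F^\top[a+\Delta z_j])\Big\rVert^2\Big)^{1/2}.
\]
By Assumption \ref{a5}(a), this function is $Cb\norm u/\sqrt\ell$-Lipschitz in $(z_1,\dots,z_\ell)$. It is $Cb\norm u_1/\sqrt\ell$-Lipschitz in $a$.

By exchangeability, $I+\E[G\mid a]=D_1(a)\Pi_1+D_2(a)\Pi_2$, where $\E D_r(a)=D_r$. If $\ell=1$, only $r=1$ is needed. We have $D_r(a)=\E[\psi_u^2\mid a]$, with $u=\one_\ell/\sqrt\ell$ for $r=1$ and $u=(1,-1,0,\dots,0)/\sqrt2$ for $r=2$. By Minkowski's inequality and \eqref{rel}, $\sqrt{D_r(a)}$ is $C\sqrt{D_r/p}$-Lipschitz. So (T2) gives
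\[
D_r(a)/D_r=1+O(p^{-1/4})
\]
with probability at least $1-4e^{-\sqrt p/2}$. Condition on such an $a$.

Take a $1/4$-net of the unit sphere of $\R^\ell$ with at most $9^\ell$ points. For $v$ in the net, let $u=D^{-1/2}v$. Then $\E[\psi_u^2\mid a]=1+O(p^{-1/4})$, and $\psi_u$ is $Cb/\sqrt{\ell D_2}$-Lipschitz in the noise. Apply (T2) with $t^2=2(\ell\log9+\sqrt p)$, and take a union bound. With probability at least $1-2e^{-\sqrt p}$, all points of the net satisfy
\[
\abs{\psi_u-1}\le Cp^{-1/4}+\frac{Cb(\sqrt\ell+p^{1/4})}{\sqrt{\ell D_2}}\le C(b+p^{-1/4}).
\]
The norm $\chi$ is at most twice the maximum of $\abs{\psi_u^2-1}$ over the net. Therefore
\[
\PP\big(\chi>C(b+p^{-1/4})\big)\le6e^{-\sqrt p/2}.
\]
In Case II we have $n\le k\le p^2$ for large $p$, so both claims follow.

In Case I, choose a Lipschitz $\sigma'$ with $\E(\sigma-\sigma')(\zeta_1)^2\le\epsilon^2\le1$. Let $X'$ and $G'$ be the corresponding matrices. Since $\omega_r\asymp1$, the hypothesis on $D_r$ holds automatically for $\sigma'$, and $\norm{\E G'}\le C$. The first part of the proof gives $\norm{G'-\E G'}=o_P(1)$. Moreover,
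\[
\E\norm{G-G'}\le\frac1{n\lambda}\E\big[\norm{X-X'}_F(\norm X_F+\norm{X'}_F)\big]\le\frac{Ck\epsilon}n\le C\epsilon .
\]
Since $\chi\le\norm{G-\E G}$, letting $\epsilon\to0$ completes the proof.

\subsection{Proof of Lemma \ref{ui}: Uniform Integrability}\label{pf:ui}
Fix $d\ge2$. Split $X=X'+X''$ according to the Hermite terms of $\sigma$ of degree at most $d$ and of degree above $d$. By (T1), the entries of $X'$ are orthogonal to those of $X''$. Hence $\E\norm{X'^\top w}_\Theta^2\le w^\top Kw$.

The variable $\norm{X'^\top w}_\Theta^2$ is a sum of squares of polynomials of degree at most $d$. By (T1) and the triangle inequality, its $L^2$ norm is at most $3^dw^\top Kw$. On the other hand,
\[
\E\norm{X''^\top w}_\Theta^2\le\sum_{j>d}c_j^2\,w^\top M^{\circ j}w\le C\norm w^2\sum_{j>d}c_j^2 .
\]
So each variable in the lemma is at most the sum of a variable with $L^2$ norm at most $2\cdot3^d$ and a variable with $L^1$ norm at most $C\sum_{j>d}c_j^2$. The latter bound tends to zero as $d\to\infty$, which proves the lemma.

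\subsection{Proof of Lemma \ref{coer}: Coercivity}\label{pf:coer}
All $O_P(1)$ factors below are independent of $w$ and depend only on the first $n'$ blocks.

\emph{The block means.} Let $\ell\le\infty$. The part of $w^\top\bar x$ of Hermite degree at most one is Gaussian. It has mean $\mu_0\one^\top w$ and variance at least $\wt\mu_1^2\norm{Fw}^2$. The rest has second moment at most
\[
\sum_{d\ge2}c_d^2\,w^\top M^{\circ d}w\le C\big(\norm w^2+\mu_0^2(\one^\top w)^2/p\big).
\]
Hence $\E\abs{w^\top\bar x}\ge c\norm w_*-C\norm w$ for large $p$. Since $\E\norm{\bar x}^2\le Ck$, (T3) gives
\[
\cM_1(w)^{1/2}\ge\frac1{n'}\sum_{i\le n'}\abs{w^\top\bar x_i}\ge c\norm w_*-O_P(1)\big(1+\sqrt{k/n}\big)\norm w .
\]
This proves \eqref{coer1}.

By \eqref{moments}, $w^\top\wt A_rw\le C\norm w_*^2$. So \eqref{coer1} controls the first term of \eqref{coer2}. In Case I, it also controls the second, because $\omega\asymp1$. If $\ell=1$, the second term is zero.

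\emph{The variation within blocks.} It remains to consider Case II with $\ell\ge2$. We will show that
\begin{equation}\label{within}
\norm{Fw}^2\le O_P(1)\big(\cM_2(w)+\norm w^2/\omega_2+\mu_0^2(\one^\top w)^2/p\big).
\end{equation}
This suffices. Indeed, $w^\top\wt A_2w\le C(\norm{Fw}^2+\norm w^2+\mu_0^2(\one^\top w)^2/p)$. By \eqref{small}, the last term is at most $C\omega\norm w_*^2$, which is controlled by \eqref{coer1}.

Consider the $N=n'\lfloor\ell/2\rfloor$ differences $v_{ij}=x_{i,2j}-x_{i,2j-1}$. They satisfy $N^{-1}\sum_{i,j}(w^\top v_{ij})^2\le C\cM_2(w)$. They are independent given the inputs, so (T3) yields
\begin{equation}\label{pairs}
\frac1{n'}\sum_{i\le n'}\E\big[\abs{w^\top v_{i1}}\mid a_i\big]\le C\cM_2(w)^{1/2}+O_P(1)\sqrt{k/(n\ell)}\,\norm w .
\end{equation}
Define $\psi(z)=\frac1{n'}\sum_{i\le n'}\sigma(F^\top[a_i+\Delta z])$. We can compute all the conditional expectations in \eqref{pairs} with the same two noise vectors. Jensen's inequality then shows that the left side is at least $\E_z\abs{w^\top(\psi(z)-\E_z\psi)}$.

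Expand $\psi_\alpha(z)=\sum_du_{d,\alpha}h_d(f_\alpha^\top z)$. Separating the term of degree one gives
\begin{equation}\label{split}
\E_z\abs{w^\top(\psi-\E_z\psi)}\ge\sqrt{2/\pi}\,\norm{F(u_1\circ w)}-\Big(\sum_{d\ge2}\norm{u_d\circ w}_{M^{\circ d}}^2\Big)^{1/2}.
\end{equation}
Since $\sigma$ is Lipschitz, $\sum_{d\ge1}u_{d,\alpha}^2\le C$ for every $\alpha$. Moreover,
\[
u_1=\wh\mu_1\one+\rho_1,\qquad u_2=c_2(1-\nu)\one+\rho_2,
\]
where each entry of $\rho_1$ and $\rho_2$ is an average of $n'$ independent, bounded and centered variables. Its fourth moment is therefore at most $C/n^2$. By Assumption \ref{a5}(b), the sum in \eqref{split} is at most
\[
C\norm w^2+\frac{(u_2^\top w)^2}p\le\Big(C+\frac{2\norm{\rho_2}^2}p\Big)\norm w^2+\frac{C\mu_0^2(\one^\top w)^2}p .
\]
Here $\norm{\rho_2}^2/p=O_P(k/(np))=o_P(1)$.

For the term of degree one, put $q=\rho_1\circ\rho_1$. By Assumption \ref{a5}(b),
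\[
\Big\lVert F\diag(q)F^\top-\frac{\one^\top q}pI\Big\rVert_F^2=q^\top M^{\circ2}q-\frac{(\one^\top q)^2}p\le C\norm q^2 .
\]
It follows that
\[
\norm{F\diag(\rho_1)}^2\le\frac{\one^\top q}p+C\norm q=O_P\Big(\frac k{np}+\frac{\sqrt k}n\Big)=o_P(1).
\]
Thus $\norm{F(u_1\circ w)}\ge\abs{\wh\mu_1}\norm{Fw}-o_P(1)\norm w$, where $\wh\mu_1\neq0$. Inserting these bounds into \eqref{split} and \eqref{pairs} proves \eqref{within}.

\subsection{Proof of Lemma \ref{sphere}: Spherical Features}\label{pf:sphere}
Let $F_T$ be a fixed submatrix formed by $j$ columns. By \cite[Theorem 4.6.1]{Ver}, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{sv}
\big\lvert\norm{F_T^\top u}-\sqrt{j/p}\big\rvert\le C(1+t/\sqrt p)\qquad\text{for all unit vectors }u .
\end{equation}
Taking $j=k$ and $t=\sqrt p$ gives condition (a).

For (b), we use \cite[Lemma 2.1]{BMMP}. It states that, with probability at least $1-k^{-1}-2e^{-ck}$,
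\begin{equation}\label{had2}
\norm{M^{\circ2}-(1-1/p)I-\one\one^\top/p}\le C\big(1/p+\sqrt{k/p^2}+k/p^2\big).
\end{equation}
For the third power, we use a trace computation of the kind in \cite{GMMM}. Let $q(t)=((p+2)t^3-3t)/(p-1)$ be the Gegenbauer polynomial of degree three. Let $T$ have entries $q(f_\alpha^\top f_{\alpha'})$ off the diagonal and zeros on it. Then
\[
M^{\circ3}-I=\frac3{p+2}(M-I)+\frac{p-1}{p+2}T .
\]
For unit $u,v$ and uniform $f$, the addition formula gives $\E[q(u^\top f)q(v^\top f)]=q(u^\top v)/N$. Here $N\asymp p^3$ is the dimension of the space of spherical harmonics of degree three.

In $\E\tr T^4$, a term with four distinct indices equals $N^{-3}$. A term with three distinct indices equals $N^{-2}$. A term with two equals $\E q(f_1^\top f_2)^4=O(p^{-6})$. Hence $\E\tr T^4\le C(k^4/p^9+k^3/p^6)$.

Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm. Since $M^{\circ d}-I=(M^{\circ3}-I)\circ M^{\circ(d-3)}$, we obtain
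\begin{equation}\label{had3}
\sup_{d\ge3}\norm{M^{\circ d}-I}=O_P\big(k/p^2+(k/p^2)^{3/4}\big).
\end{equation}
This proves (b). The bounds \eqref{sv}--\eqref{had3} hold for all $k\ge cp$.

For (c), apply \eqref{sv} with $t^2=2j\log(ek/j)$ to every set of $j$ columns, for every $j$. The total failure probability is at most $2\sum_{j\le k}(ek/j)^{-j}$, which tends to zero. On the complementary event, for every unit $u$, the $j$th largest of the numbers $(u^\top f_\alpha)^2$ is at most $C(1/j+\log(ek/j)/p)$.

Note that $\sum_{j\le k}\log^2(ek/j)\le Ck$. Separate the $j_0$ largest of these numbers, and apply the Cauchy--Schwarz inequality to the rest. For every $w$, this gives
\[
\norm{F\diag(w)F^\top}\le\sup_{\norm u=1}\sum_\alpha\abs{w_\alpha}(u^\top f_\alpha)^2\le j_0\norm w_\infty+C\norm w\Big(\frac1{j_0}+\frac k{p^2}\Big)^{1/2}.
\]
Letting $p\to\infty$ and then $j_0\to\infty$ proves (c).

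\end{document}
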